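# On the Limits of Scaled Lipschitz Complementarity Formulations of Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The homogeneous algorithm of Andersen and Ye solves a monotone complementarity problem (MCP) in $n$ variables in $O(\Lambda\sqrt n\log(1/\epsilon))$ iterations when the mapping is scaled Lipschitz with constant $\Lambda$. We show that no extended formulation over the orthant turns this into a polynomial bound for semidefinite programming. Here a formulation is one MCP with an affine output map, and the objective enters through the transpose of that map. If a scaled Lipschitz MCP formulates the $r\times r$ positive semidefinite matrices of trace at most one with error $\epsilon\le(40n\Lambda r)^{-25}$, then $n\log(n\Lambda)\ge 2^{\Omega(\sqrt r)}$. The mapping need not be a gradient or be efficiently computable. For formulations by linearly constrained convex programs the bound improves to $2^{\Omega(r)}$. For $r=3$, no differentiable monotone mapping gives an exact formulation of any size.

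Two constructions complement these bounds. Every compact convex subset of the unit ball has a formulation with $n$ and $\Lambda$ polynomial in the dimension and $1/\epsilon$. Some polytopes whose close semidefinite approximations all have exponential size have formulations with $n$ and $\Lambda$ polynomial in the dimension and $\log(1/\epsilon)$.

**Key words:** Monotone complementarity problem, scaled Lipschitz condition, extended formulation, semidefinite programming, lower bound.

**Running head:** Limits of scaled Lipschitz formulations.

## 1 Introduction

Let $f:R^n_+\to R^n$ be continuous and monotone, so that
$$D(x,x'):=(x-x')^T(f(x)-f(x'))\ge0\quad\text{for all } x,x'\in R^n_+ .$$
The monotone complementarity problem asks for a solution of
$$(MCP)\qquad s=f(x),\quad (x,s)\ge0,\quad x^Ts=0 .$$
We write $X$ for the diagonal matrix of $x$, $e$ for the vector of ones, and $|d|$ for the componentwise absolute value. Unmarked norms are Euclidean (Frobenius for matrices), and $\log$ has base 2.

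We call $f$ *scaled Lipschitz with constant* $\Lambda\ge2$ if it is differentiable in $R^n_{++}$ and
$$\|X(f(x+d)-f(x)-\nabla f(x)d)\|_1\le\Lambda\, d^T\nabla f(x)d\quad\text{whenever } x>0,\ |d|\le x/\Lambda. \tag{1}$$
Conditions of this type are due to Monteiro and Adler [17], Zhu [25], and Potra and Ye [19]. Andersen and Ye [1] state theirs with a function $\upsilon(\alpha)$ of the relative step length, and it implies (1) with $\Lambda=\max\{2,\upsilon(1/2)\}$. Their analysis needs the condition only for steps of relative length $O(1/\Lambda)$. It gives $O(\Lambda\sqrt n\log(1/\epsilon))$ iterations without a feasible starting point, and they propose to reach convex programs through the Karush-Kuhn-Tucker (KKT) system.

A single convex quadratic constraint can already make the KKT mapping violate (1). Additional variables repair this. Ben-Tal and Nemirovski [6] approximate the ball in $R^m$ to error $\epsilon$ by a linear program of size $O(m\log(1/\epsilon))$, and the KKT mapping of a linear program is affine. Since (1) admits far more than affine mappings, one may hope for a similar repair for all the standard convex constraints.

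To make the question precise, let $K\subset R^m$ be nonempty, compact and convex, and attach to $f$ an *output* $y(x)=y^0+Px$. The problem of minimizing $\langle c,y\rangle$ over $K$ is to be replaced by
$$(MCP_c)\qquad s=f(x)+P^Tc,\quad (x,s)\ge0,\quad x^Ts=0 .$$
We call $(f,y)$ an *$\epsilon$-formulation* of $K$ if, for every $c$ with $\|c\|\le1$, some $x\ge0$ satisfies
$$s=f(x)+P^Tc\ge0,\quad x^Ts\le\epsilon,\quad \operatorname{dist}(y(x),K)\le\epsilon,\quad \langle c,y(x)\rangle\le\min_{y\in K}\langle c,y\rangle+\epsilon. \tag{2}$$
The term $P^Tc$ is how a linear objective enters a KKT system. As usual for extended formulations, $f$ and the output map do not depend on $c$. Reductions that use $c$ in other ways are outside our scope.

In the space of symmetric $r\times r$ matrices, let
$$\mathcal S_r=\{Y\succeq0:\operatorname{tr}Y\le1\},\qquad \mathcal C_r=\operatorname{conv}\{uu^T:\ u\in\{\pm1/\sqrt r\}^r\}.$$
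Thus $\mathcal C_r$ is the cut polytope. The sets between $\mathcal C_r$ and $\mathcal S_r$ include its standard semidefinite relaxation. We prove the following results.

- Let $\mathcal C_r\subset K\subset\mathcal S_r$. A scaled Lipschitz $\epsilon$-formulation of $K$ with $\epsilon\le(40n\Lambda r)^{-25}$ has $n\log(n\Lambda)\ge2^{\Omega(\sqrt r)}$ (Theorem 7). Hence $n$ and $\Lambda$ cannot both be polynomial in $r$ and $\log(1/\epsilon)$. The theorem also covers convex programs under the orthant versions of the conditions of Jarre [13] and of Nesterov and Nemirovskii [18].

- If the formulation comes from a linearly constrained convex program, the class implemented in [1], the bound improves to $2^{\Omega(r)}$ (Theorem 8).

- No differentiable monotone mapping, in any number of variables, formulates $\mathcal S_3$ exactly, in the sense that every minimizer is the output of a solution (Theorem 3).

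- Every $K$ in the unit ball of $R^m$ has an $\epsilon$-formulation with $n=m$ and $\Lambda=O(m^3/\epsilon^3)$ (Theorem 9). So the lower bounds need a restriction on $\epsilon$ of the kind above.

- Some polytopes in $R^m$ have $\epsilon$-formulations with $n=O(m)$ and $\Lambda=O((m+\log(1/\epsilon))^3)$, although every semidefinite approximation within distance $1/(16\sqrt m)$ has size $2^{\Omega(m)}$ (Theorem 10).

None of these statements charges for the evaluation of $f$.

Lower bounds for linear formulations go back to Yannakakis [23] and Fiorini et al. [12]. Braun et al. [7] and Fawzi [10] treat polyhedral approximations of semidefinite constraints, and they tolerate much larger errors than our setting can. Formulations over semidefinite and second-order cones are treated in [11, 15, 22, 26]. Exact representations of semidefinite cones by products of simpler cones are excluded by Fawzi [9], Averkov [2], and Saunderson [21]. These results rest on factoring a slack matrix through a cone. By Theorem 10, a small scaled Lipschitz formulation need not yield a small linear or semidefinite one, so we argue with the mapping directly. We know of no earlier size bound for formulations by general nonlinear monotone mappings.

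## 2 Regular monotone mappings

The main lower bound uses only one consequence of (1). We call $f$ *$L$-regular*, where $L\ge2$, if
$$D(x',x'')\le L\,\big(D(x',x)+D(x'',x)\big)\quad\text{whenever } |x'-x|\le x/L,\ \ |x''-x|\le x/L. \tag{3}$$
It suffices to check (3) for $x>0$, since we may add $te$ to the three points and let $t\downarrow0$.

Consider also the convex program
$$\text{minimize } F(z)\quad\text{subject to } g(z)\le0,\ \ Az=b,\ \ z\ge0, \tag{4}$$
with continuously differentiable data. Its KKT mapping, in the variables $x=(z;w;w^+;w^-)\in R^n_+$, is the monotone mapping
$$f(x)=\Big(\nabla F(z)+\sum_jw_j\nabla g_j(z)-A^T(w^+-w^-);\ -g(z);\ Az-b;\ b-Az\Big). \tag{5}$$
The terms in $A$ and $b$ affect neither $D$ nor the two sides of (1).

**Lemma 1.**

i. *A monotone mapping that is scaled Lipschitz with constant $\Lambda$ is $4\Lambda$-regular.*

ii. *Let $L\ge8$. Suppose each $G\in\{F,g_1,g_2,\dots\}$ is $C^2$ for $z>0$, with $\frac23\nabla^2G(z)\preceq\nabla^2G(z')\preceq\frac32\nabla^2G(z)$ whenever $|z'-z|\le z/L$. Then (5) is $L$-regular.*

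iii. *Suppose (4) has only linear constraints and $F$ is $C^3$ for $z>0$, with $|\nabla^3F(z)[d,d,d]|\le\beta\|Z^{-1}d\|\,d^T\nabla^2F(z)d$. Then (5) is $L$-regular with $L=100(\beta+2)\sqrt n$.*

Part (ii) is a relative Lipschitz condition in the spirit of [13], and it holds for all convex quadratic data. Part (iii) is compatibility with the logarithmic barrier [18].

**Proof:** Fix $x>0$, and put $a=x'-x$, $a'=x''-x$ and $Q(d)=d^T\nabla f(x)d\ge0$. Then $Q(a-a')\le2Q(a)+2Q(a')$.

In (i), condition (1) and $|a|,|a'|\le x/(4\Lambda)$ give
$$D(x',x)\ge\tfrac34Q(a),\qquad D(x'',x)\ge\tfrac34Q(a'),\qquad D(x',x'')\le Q(a-a')+\tfrac12\big(Q(a)+Q(a')\big).$$
So (3) holds with the factor $10/3$.

In (ii), $Q$ is the quadratic form of $\nabla^2F+\sum_jw_j\nabla^2g_j$. It changes by a factor of at most 2 over the box in (3). Integration along the three segments gives (3) with the factor 8.

We turn to (iii), where only the $z$-components matter. Put $M=\beta+2$. For any $\mu>0$, the function $\Phi=F/\mu-\sum_i\ln z_i$ satisfies $|\nabla^3\Phi[d,d,d]|\le M(d^T\nabla^2\Phi\, d)^{3/2}$. Let $\|\cdot\|_\Phi$ be the norm defined by $\nabla^2\Phi(z)$. By [18, Theorem 2.1.1], $\nabla^2\Phi(z+d)$ is within a factor of 4 of $\nabla^2\Phi(z)$ when $\|d\|_\Phi\le1/M$.

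Assume $Q(a)\ge Q(a')$. If $Q(a)>0$, take $\mu=2M^2Q(a)$. Since $\|Z^{-1}a\|,\|Z^{-1}a'\|\le1/(8M)$, we have $\|a\|_\Phi,\|a'\|_\Phi\le1/M$. Hence
$$\frac{D(x',x'')}{\mu}\le4\|a-a'\|_\Phi^2\le\frac{16}{M^2},\qquad \frac{D(x',x)}{\mu}\ge\frac{\|a\|_\Phi^2}4-2\|Z^{-1}a\|^2\ge\frac{3}{32M^2}.$$
This gives (3) with the factor $171\le L$. If $Q(a)=0$, the first estimate holds for every $\mu>0$, so $D(x',x'')=0$. □

## 3 Averages of solutions

In this section and the next, outputs and objectives are symmetric $r\times r$ matrices. Let $Y,C\succeq0$ satisfy $\|Y\|,\|C\|\le1$ and $\langle C,Y\rangle=0$. A *$\delta$-witness* of $(Y,C)$ is a point $x\ge0$, together with an objective $c$, such that
$$\|c\|\le1,\quad \|c-C\|\le\delta,\quad\|y(x)-Y\|\le\delta,\quad s=f(x)+P^Tc\ge0,\quad x^Ts\le\delta .$$
An *average* of witnesses is a convex combination $(\bar x,\bar c,\bar Y,\bar C)$ of their quadruples $(x,c,Y,C)$. Any two averages satisfy
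$$|\langle\bar c,y(\bar x')\rangle-\langle\bar C,\bar Y'\rangle|\le2\delta. \tag{6}$$

The next lemma is a form of Minty's argument [16] and of the transportation formula for enlargements of monotone operators [8].

**Lemma 2.** *Every average of $\delta$-witnesses satisfies*
$$(x-\bar x)^T(f(x)+P^T\bar c)\ge-5\delta-\langle\bar C,\bar Y\rangle\quad\text{for all } x\ge0 .$$

**Proof:** Let the witnesses $x^j$ have weights $\omega_j$. For each $j$,
$$(x-x^j)^T(f(x)+P^Tc^j)=D(x,x^j)+(x-x^j)^Ts^j\ge-\delta .$$
Averaging gives
$$(x-\bar x)^T(f(x)+P^T\bar c)\ge-\delta+\sum_j\omega_j\langle c^j,y(x^j)\rangle-\langle\bar c,y(\bar x)\rangle .$$
Now apply (6). □

We begin with the exact case, where the obstruction is easiest to see. Call a formulation of $K$ *exact* if, for every $\|c\|\le1$, each minimizer of $\langle c,y\rangle$ over $K$ is the output of a solution of $(MCP_c)$.

**Theorem 3.** *The set $\mathcal S_3$ has no exact formulation in which $f$ is differentiable on the relative interior of each face of $R^n_+$.*

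**Proof:** Suppose it has one. We sort witnesses by their supports, in the manner of the coloring arguments of [2, 9, 21].

Let $u_j$ be the unit vector along $(1,j,j^2)$, for $j=1,2,\dots$. Any three of these are linearly independent. Choose a $0$-witness $x^j$ of $(u_ju_j^T,0)$. Infinitely many $x^j$ have the same support. Keep only those and renumber them from $0$.

For $j\ge1$, let $v_j$ be a unit vector orthogonal to $u_0$ and $u_j$. Choose a $0$-witness $\hat x^j$ of $(u_0u_0^T,v_jv_j^T)$. Two of these, say $\hat x^1$ and $\hat x^2$, have the same support. By independence, $u_1^Tv_2\ne0$. Put
$$q=(x^0+\hat x^1)/2,\qquad a=x^1-x^0,\qquad a'=\hat x^2-\hat x^1 .$$
Let $I$ be the support of $q$. For $0\le t<1/2$, the points $q+ta$ and $q+ta'$ have support $I$, and they are averages with $\langle\bar C,\bar Y\rangle=0$. At either point, apply Lemma 2 with $x$ tending to $\bar x$ from both sides along each coordinate in $I$. This gives $f(\bar x)_I=-(P^T\bar C)_I$.

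Let $J$ be the Jacobian of $f_I$ with respect to $x_I$ at $q$, and restrict all vectors to $I$. Differentiation at $t=0$ gives
$$Ja=0,\qquad Ja'=-\big(P^T(v_2v_2^T-v_1v_1^T)\big)_I .$$
Since $Pa=u_1u_1^T-u_0u_0^T$ and $Pa'=0$, we obtain
$$(a+a')^TJ(a+a')=-(u_1^Tv_2)^2<0 .$$
This contradicts monotonicity. □

For a quantitative version, equality of supports must be replaced by a comparison of sizes. Fix $0<\delta\le1/2$. Given a finite family of vectors $x^j\in R^n_+$, let $M_i=\max_jx^j_i$. An index $j$ is *dominated* by a set $\mathcal J$ of indices if, for every coordinate $i$,
$$x^j_i\le\delta M_i\qquad\text{or}\qquad x^j_i\le2x^{j'}_i\ \text{ for some } j'\in\mathcal J .$$

Now take two finite families of unit vectors in $R^r$, called *rows* and *columns*. Let $\mathcal U$ be a set of rows orthogonal to all columns, and let $u_0\in\mathcal U$. Suppose we have a $\delta$-witness $x^u$ of $(uu^T,0)$ for each row $u$, and a $\delta$-witness $\hat x^v$ of $(u_0u_0^T,vv^T/2)$ for each column $v$. Domination is understood within each of the two families.

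**Lemma 4.** *Let $f$ be $L$-regular. Suppose a row $u$ is dominated by $\mathcal U$, and a column $v$ is dominated by a set $\mathcal V$ of columns orthogonal to $u$. Then, with $\sigma=(u^Tv)^2$,*
$$\delta\ge\frac{\sigma^2}{2\cdot10^7L^4n^5}.$$

**Proof:** Put $\rho=\sqrt{6\delta}$ and $\lambda=1/(12nL)$. It suffices to show
$$\rho\ge\frac{\sigma}{1800L^2n^{5/2}}, \tag{7}$$
so we may assume $\rho\le\lambda$.

We first form a base average $(q,c^q,Y^q,C^q)$. For each coordinate $i$, give weight $(1-\delta)/n$ to a witness with largest $i$th coordinate among those of $\mathcal U$ and $\mathcal V$. Also give weight $\delta/n$ to a witness with largest $i$th coordinate among all witnesses, and call these terms *extra*. Every witness is supported in the support $I$ of $q$, and domination gives
$$0\le x^u\le4nq,\qquad0\le\hat x^v\le4nq. \tag{8}$$

Consider the three averages with points
$$\bar x^0=q,\qquad\bar x^1=(1-\lambda)q+\lambda x^u,\qquad\bar x^2=(1-\lambda)q+\lambda\hat x^v .$$
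Within each of them, the product $\langle C,Y'\rangle$ of two terms lies in $[0,1/2]$, and it vanishes unless one of the terms is extra. The extra terms have total weight at most $\delta$. Hence $\langle\bar C^j,\bar Y^j\rangle\le\delta$, and Lemma 2 gives
$$(x-\bar x^j)^T(f(x)+P^T\bar c^j)\ge-\rho^2,\qquad j=0,1,2. \tag{9}$$

Next we find nearby points at which $f_I$ is known. On vectors supported in $I$, define the positive definite form
$$d^THd=\|d\|_H^2=\sum_{i\in I}(d_i/q_i)^2+\|Pd\|^2 .$$
If $\|d\|_H\le\rho$, then $|d|\le\rho q$, and so $\bar x^j+d\ge0$. By (9), the continuous mapping
$$d\mapsto\big(f(\bar x^j+d)+P^T\bar c^j\big)_I+Hd$$
has a nonnegative inner product with $d$ on the sphere $\|d\|_H=\rho$. By Brouwer's theorem it has a zero $d^j$ with $\|d^j\|_H\le\rho$. Put $\tilde x^j=\bar x^j+d^j$.

For two indices $j,l$, write $\Delta=\bar x^j-\bar x^l$, $\gamma=\bar c^j-\bar c^l$ and $d=d^j-d^l$. Then
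$$D(\tilde x^j,\tilde x^l)=-(\Delta+d)^T(P^T\gamma+Hd).$$
We have $\|d\|_H\le2\rho$ and $\|\gamma\|\le2\lambda$. Outputs of averages have norm at most $3/2$, so (8) gives $\|\Delta\|_H\le\lambda(4n^{3/2}+3)$. Therefore
$$|D(\tilde x^j,\tilde x^l)+\langle\gamma,P\Delta\rangle|\le2\rho\,(\|\Delta\|_H+\|\gamma\|+2\rho)\le24n^{3/2}\rho\lambda. \tag{10}$$

Each pair $(\Delta,\gamma)$ is $\lambda$ times the difference of two of the averages $q$, $x^u$, $\hat x^v$. Let $(Y,C)$ and $(Y',C')$ be their matrices. By (6), the number $-\langle\gamma,P\Delta\rangle/\lambda^2$ is within $8\delta$ of
$$\langle C,Y'\rangle+\langle C',Y\rangle-\langle C,Y\rangle-\langle C',Y'\rangle .$$
For $x^u$ and $\hat x^v$ this expression equals $\sigma/2$. For $q$ and either of the other two it is at most $\delta$. Indeed, only extra terms contribute to the first two products, and the last two products are nonnegative.

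Put $E=25n^{3/2}\rho\lambda$. Since $9\delta\lambda^2\le\rho\lambda$, estimate (10) yields
$$D(\tilde x^1,\tilde x^0)\le E,\qquad D(\tilde x^2,\tilde x^0)\le E,\qquad D(\tilde x^1,\tilde x^2)\ge\sigma\lambda^2/2-E .$$
Finally, $\tilde x^0\ge q/2$, and for $j=1,2$,
$$|\tilde x^j-\tilde x^0|\le(4n\lambda+2\rho)q\le6n\lambda q\le\tilde x^0/L .$$
So (3) applies and gives $\sigma\lambda^2/2\le3LE$, which is (7). □

## 4 The lower bounds

We must show that a small formulation contains the configuration of Lemma 4. We first supply the witnesses.

**Lemma 5.** *Let $\mathcal C_r\subset K\subset\mathcal S_r$, and take an $\epsilon$-formulation of $K$ with $\epsilon\le(\delta/3)^3$. If $u\in\{\pm1/\sqrt r\}^r$, $C\succeq0$, $\|C\|\le1/2$ and $Cu=0$, then $(uu^T,C)$ has a $\delta$-witness.*

**Proof:** Put $t=\delta/3$ and $c=C-tuu^T$. The minimum of $\langle c,\cdot\rangle$ over $K$ is $-t$. Take $x$ from (2), and take $Y\in K$ within $\epsilon$ of $y(x)$. Then $\langle c,Y\rangle\le-t+2\epsilon$, so $u^TYu\ge1-2t^2$. Since $\|Y\|\le1$, we get $\|Y-uu^T\|^2\le4t^2$. Thus $\|y(x)-uu^T\|\le2t+\epsilon\le\delta$. □

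A *rectangle* is a product set. The next lemma relates domination to the rectangle coverings used in [23].

**Lemma 6.** *Let $(x^j)$ be a finite family in $R^n_+$, let $(\mathcal J_b)$ be a family of index sets, and put $T=\lceil\log(1/\delta)\rceil$. The pairs $(j,b)$ for which $j$ is not dominated by $\mathcal J_b$ can be covered by $nT$ rectangles, none of which contains a pair with $j\in\mathcal J_b$.*

**Proof:** For $i\le n$ and $1\le h\le T$, take the rectangle $A_{ih}\times B_{ih}$, where
$$A_{ih}=\{j:\ x^j_i>2^{-h}M_i\},\qquad B_{ih}=\{b:\ \mathcal J_b\cap A_{ih}=\emptyset\}.$$
Suppose domination of $j$ by $\mathcal J_b$ fails in coordinate $i$. Choose $h\le T$ with $2^{-h}M_i<x^j_i\le2^{1-h}M_i$. Every $j'\in\mathcal J_b$ has $x^{j'}_i<x^j_i/2\le2^{-h}M_i$. So $(j,b)\in A_{ih}\times B_{ih}$. □

We use two published facts about rectangles.

**(R)** (Razborov [20], in the form of [7, Lemma 4] with parameter $1/2$.) For $t\in\{0,1\}$, let $\mu_t$ be the uniform distribution on pairs $(a,b)$ of $\ell$-subsets of $\{1,\dots,4\ell-1\}$ with $|a\cap b|=t$. If $\ell$ is sufficiently large, every rectangle $\mathcal R$ satisfies
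$$\mu_0(\mathcal R)\le2\mu_1(\mathcal R)+2^{-\ell/50}.$$

**(KW)** (Kaibel and Weltge [14].) If a rectangle in $\{0,1\}^k\times\{0,1\}^k$ has no pair with $\alpha^T\beta=1$, then it contains at most $2^k$ of the $3^k$ pairs with $\alpha^T\beta=0$.

As in [7, 12], squares of affine functions will provide the objectives. For $a\in\{0,1\}^{r-1}$, put $u(a)=(1;2a-e)/\sqrt r$. A nonzero affine function $\varphi(a)=p_0+p^Ta$ equals $\sqrt r\,w^Tu(a)$, where $w=(p_0+e^Tp/2;\ p/2)$. Put $v(\varphi)=w/\|w\|$. If $|p_0|+\|p\|_1\le r$, then $\|w\|\le r$, and
$$\varphi(a)=0\ \Rightarrow\ u(a)^Tv(\varphi)=0,\qquad\varphi(a)=1\ \Rightarrow\ (u(a)^Tv(\varphi))^2\ge r^{-3}. \tag{11}$$

**Theorem 7.** *Let $r$ exceed a suitable absolute constant, and let $\mathcal C_r\subset K\subset\mathcal S_r$. If $K$ has an $L$-regular $\epsilon$-formulation in $n$ variables with $\epsilon\le(10nLr)^{-25}$, then*
$$n\,\lceil8\log(10nLr)\rceil\ge(3/2)^{k-1},\qquad k=\lfloor\sqrt{r/600}\rfloor .$$
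*In particular, a scaled Lipschitz $\epsilon$-formulation with $\epsilon\le(40n\Lambda r)^{-25}$ has $n\log(n\Lambda)\ge2^{\Omega(\sqrt r)}$.*

**Proof:** Put $\delta=(10nLr)^{-8}$ and $T=\lceil\log(1/\delta)\rceil$. Then $\epsilon\le(\delta/3)^3$, so Lemma 5 applies. Suppose that $nT<(3/2)^{k-1}$.

Let $\ell=150k$, and let $\mathcal A$ be the set of $k$-tuples $a=(a_1,\dots,a_k)$ of $\ell$-subsets of $\{1,\dots,4\ell-1\}$. Since $k(4\ell-1)\le r-1$, we may regard $a$ as a vector in $\{0,1\}^{r-1}$, padded with zeros. The rows are the vectors $u(a)$ for $a\in\mathcal A$, with witnesses from Lemma 5. The *pattern* of a pair $a,b\in\mathcal A$ is $(|a_1\cap b_1|,\dots,|a_k\cap b_k|)$. Let $\mathcal U_b$ be the set of those $a$ for which $(a,b)$ has pattern $e$.

We first find $b\in\mathcal A$ with the following property:

$(*)$ for every $t\in\{0,1\}^k$, there is an $a$ dominated by $\mathcal U_b$ such that $(a,b)$ has pattern $t$.

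Let $\mu_t=\mu_{t_1}\otimes\dots\otimes\mu_{t_k}$. We apply (R) one block at a time, which is a simple direct product argument (compare [5]). Fixing all blocks but one turns a rectangle into a rectangle. Hence, if $t'$ is obtained from $t$ by changing a zero to a one,
$$\mu_t(\mathcal R)\le2\mu_{t'}(\mathcal R)+2^{-3k}.$$
It follows that $\mu_e(\mathcal R)=0$ implies $\mu_t(\mathcal R)\le2^{-2k}$ for all $t$. By Lemma 6,
$$\mu_t\{(a,b):\ a\text{ is not dominated by }\mathcal U_b\}\le nT\,2^{-2k}<2^{-k}.$$
Under each $\mu_t$, the tuple $b$ is uniform on $\mathcal A$. So the fraction of tuples $b$ that fail $(*)$ at a given $t$ is less than $2^{-k}$. Some $b$ fails at no $t$. Fix this $b$, put $\mathcal U=\mathcal U_b$, and choose a row $u_0$ in $\mathcal U$.

We now define the columns. Put $\zeta_j(a)=1-b_j^Ta_j$, and for $\beta\in\{0,1\}^{k-1}$ let
$$\varphi_\beta=\zeta_k-\sum_{j<k}\beta_j\zeta_j,\qquad v_\beta=v(\varphi_\beta).$$
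The absolute values of the coefficients of $\varphi_\beta$ sum to at most $k(\ell+1)\le r$, so (11) applies. Each $\varphi_\beta$ vanishes on $\mathcal U$. Hence the columns $v_\beta$ are orthogonal to $\mathcal U$, and Lemma 5 provides witnesses of $(u_0u_0^T,v_\beta v_\beta^T/2)$.

By $(*)$, for each $\alpha\in\{0,1\}^{k-1}$ there is a tuple $a^\alpha$ dominated by $\mathcal U$ with $\zeta(a^\alpha)=(\alpha;1)$. Then
$$\varphi_\beta(a^\alpha)=1-\alpha^T\beta .$$
So the columns indexed by $\mathcal V_\alpha=\{\beta:\alpha^T\beta=1\}$ are orthogonal to $u(a^\alpha)$.

Apply Lemma 6 to the column witnesses and the sets $\mathcal V_\alpha$. By (KW), the resulting rectangles cover at most $nT\,2^{k-1}<3^{k-1}$ pairs with $\alpha^T\beta=0$. Hence, for some such pair, $\beta$ is dominated by $\mathcal V_\alpha$.

Lemma 4 now applies to $u(a^\alpha)$ and $v_\beta$, with $\sigma\ge r^{-3}$. It gives $\delta\ge(2\cdot10^7L^4n^5r^6)^{-1}$, contrary to the choice of $\delta$. The last assertion follows from Lemma 1(i). □

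For linearly constrained convex programs, domination among the rows is enough. We then recover, up to a logarithmic factor, the bound that [14] gives for linear formulations of the cut polytope.

**Theorem 8.** *Let $r\ge2$ and $\mathcal C_r\subset K\subset\mathcal S_r$. Suppose $K$ has an $\epsilon$-formulation of the form (5) with only linear constraints and with output depending only on $z$. If $\nabla F$ is scaled Lipschitz with constant $\Lambda$ and $\epsilon\le(10n\Lambda r)^{-25}$, then*
$$n\,\lceil8\log(10n\Lambda r)\rceil\ge(3/2)^{r-1}-1 .$$

**Proof:** Put $\delta=(10n\Lambda r)^{-8}$ and suppose that the bound fails. We keep only the $z$-part of each witness. A witness $z$ with objective $c$ is feasible for (4), and convexity gives
$$F(z')+\langle c,y(z')\rangle\ge F(z)+\langle c,y(z)\rangle-\delta\quad\text{for all feasible } z'. \tag{12}$$

For $\alpha\in\{0,1\}^{r-1}$, let $z^\alpha$ be a witness of $(u(\alpha)u(\alpha)^T,0)$. There are $3^{r-1}-2^{r-1}$ pairs with $\alpha^T\beta=0$ and $\beta\ne0$. By Lemma 6 and (KW), for one of them $\alpha$ is dominated by $\mathcal U=\{a:\beta^Ta=1\}$. Let $v=v(\varphi)$ for $\varphi(a)=1-\beta^Ta$. Choose a row $u_0$ in $\mathcal U$, and let $\hat z$, with objective $\hat c$, be a witness of $(u_0u_0^T,vv^T/2)$.

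Form $q$ from the row witnesses as in Lemma 4, so that $z^\alpha\le4nq$. Put $\lambda=1/(16n\Lambda)$ and $d=\lambda(z^\alpha-q)$. Then $|d|\le q/(4\Lambda)$, and $q-d$ is feasible.

Let $F^*$ be the largest value of $F$ at a row witness. Row objectives have norm at most $\delta$, and outputs of averages have norm at most $3/2$. So (12) gives $F\ge F^*-4\delta$ at every average of witnesses, including $\hat z$. By convexity, $F\le F^*$ at every average of row witnesses.

Put $\phi(t)=F(q+td)$. Suppose first that $q>0$, and let $Q=\phi''(0)$. By (1),
$$\tfrac38t^2Q\le\phi(t)-\phi(0)-t\phi'(0)\le\tfrac58t^2Q\qquad(|t|\le1).$$
It follows that
$$\phi(1)-2\phi(0)+\phi(-1)\le20\big(\phi(1)-2\phi(1/2)+\phi(0)\big).$$
By continuity, this last inequality also holds when $q$ has zero components. Its right side is at most $160\delta$, and therefore $F(q-d)\le F^*+164\delta$.

By (6) and (11),
$$\langle\hat c,y(q-d)\rangle\le(1+\lambda)\tfrac52\delta-\lambda\big(\tfrac12r^{-3}-2\delta\big)\le3\delta-\tfrac12\lambda r^{-3}.$$
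On the other hand, (12) at $\hat z$ gives $F(q-d)+\langle\hat c,y(q-d)\rangle\ge F^*-7\delta$. Thus $\lambda r^{-3}\le348\delta$, contrary to the choice of $\delta$. □

Theorems 7 and 8 also hold when $f$ is defined only on $R^n_{++}$, as happens for entropy objectives. All witnesses are then positive, and the proofs are unchanged.

## 5 Two constructions

In both constructions $(MCP_c)$ is solvable for every $\|c\|\le1$, and every solution satisfies (2).

### 5.1 Polynomial dependence on the error

**Theorem 9.** *Let $0<\epsilon\le1$. Every nonempty compact convex subset $K$ of the unit ball of $R^m$ has a scaled Lipschitz $\epsilon$-formulation with $n=m$ and $\Lambda=O(m^3/\epsilon^3)$.*

**Proof:** We smooth an exact penalty function. Put $t=\epsilon/4$ and
$$G(y)=\max\{3\operatorname{dist}(y,K),\ \|y\|^2-4\}.$$
This convex function is quadratic for $\|y\|\ge5$ and 14-Lipschitz for $\|y\|\le7$. Fix a smooth even density supported in $[-1,1]$, and rescale it to $[-t/\sqrt m,\,t/\sqrt m]$. Let $G_t$ be the convolution of $G$ with the $m$-fold product of this density. Then $G_t$ is convex, $G_t\ge G$, and $G_t\le3t$ on $K$. Its third partial derivatives are $O(m/t^2)$, and they vanish for $\|y\|\ge6$.

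Take $y(x)=x-2e$, and let $f$ be the gradient of $G_t(y(x))+t\|y(x)\|^2$. Let $|d|\le x/2$. The left side of (1) vanishes unless the segment from $x$ to $x+d$ meets the ball $\|y\|\le6$. In that case $\|x\|_\infty\le16$, and the left side is $O(m^3/t^2)\|d\|^2$. Since $d^T\nabla f(x)d\ge2t\|d\|^2$, we obtain $\Lambda=O(m^3/t^3)$.

The unique solution of $(MCP_c)$ minimizes $G_t(y)+t\|y\|^2+\langle c,y\rangle$ over $y\ge-2e$. Let $\nu$ be the minimum of $\langle c,\cdot\rangle$ over $K$. The output $y$ satisfies
$$3\operatorname{dist}(y,K)+\langle c,y\rangle\le\nu+4t,\qquad\langle c,y\rangle\ge\nu-\operatorname{dist}(y,K),$$
and (2) follows. □

Let $\mathcal C_r\subset K\subset\mathcal S_r$ with $r$ large, and let $2^{-\sqrt r}\le\epsilon\le r^{-50}$. Theorems 7 and 9 together show that the least value of $n\Lambda$ over scaled Lipschitz $\epsilon$-formulations of $K$ is $\epsilon^{-\Theta(1)}$.

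### 5.2 Formulations beyond semidefinite programming

Let $m\ge2$. For $\mathcal H\subset\{0,1\}^m$ and $0<\theta\le1/4$, cut the corners in $\mathcal H$ off the cube:
$$K_{\mathcal H}(\theta)=\{y\in[0,1]^m:\ \|y-h\|_1\ge\theta\ \text{ for all } h\in\mathcal H\}.$$
This is a polytope, since $\|y-h\|_1$ is affine on the cube. Write $K_{\rm all}(\theta)$ when $\mathcal H=\{0,1\}^m$. A point at which one of the cuts is tight lies in $K_{\rm all}(\theta)$. Consequently,
$$\text{every vertex of }K_{\mathcal H}(\theta)\text{ lies in }K_{\rm all}(\theta)\text{ or in }\{0,1\}^m\setminus\mathcal H. \tag{13}$$

A *semidefinite lift of order $k$* represents a set as an affine image of the solution set of a $k\times k$ linear matrix inequality.

**Theorem 10.**

i. *For every $\mathcal H$ and $0<\epsilon\le1/4$, the polytope $K_{\mathcal H}(1/4)$ has a scaled Lipschitz $\epsilon$-formulation with $n=9m+3$ and $\Lambda=O((m+\log(1/\epsilon))^3)$. It is the KKT system of a linearly constrained convex program.*

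ii. *For some $\mathcal H$, every semidefinite lift of a compact convex set within Hausdorff distance $1/(16\sqrt m)$ of $K_{\mathcal H}(1/4)$ has order $2^{\Omega(m)}$.*

**Proof:** For (i), we join the two kinds of points in (13) by the disjunctive construction of Balas [4]. Take nonnegative variables $z,\bar z,w,\bar w,p\in R^m$ and $\tau\in R$, with
$$z+\bar z=\tau e,\qquad w+\bar w+2p=(1-\tau)e,\qquad e^Tp=(1-\tau)/4 .$$
The output is $y=z+w+p$, and it lies in the cube. Put $\ell_h=(e-h)^Tz+h^T\bar z$. Since $e-y=\bar z+\bar w+p$,
$$\|y-h\|_1\ge\ell_h+(1-\tau)/4. \tag{14}$$
Let $t=\epsilon/\sqrt m$ and $N=\lceil m+2+2\log(1/t)\rceil$, and take the objective
$$F=\sum_{h\in\mathcal H}\frac{(\tau+t)^{N+2}}{(2\ell_h+2t)^N}.$$

We check convexity and (1) for one term, since both properties pass to sums. Let $x>0$ collect the variables. The two bases $\tau+t$ and $2\ell_h+2t$ have nonnegative coefficients. A step $|d|\le x/N$ therefore changes them by relative amounts $\xi,\eta\in[-1/N,1/N]$. It multiplies the term by
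$$\psi(\xi,\eta)=(1+\xi)^{N+2}(1+\eta)^{-N}.$$
The Hessian of $\psi$ at the origin has determinant $N(N+2)$ and trace $2(N+1)^2$, so its least eigenvalue is at least $3/8$. The third partial derivatives of $\psi$ are $O(N^3)$ on the square $[-1/N,1/N]^2$.

The left side of (1) is the largest inner product of the Taylor remainder with a vector $d'$ satisfying $|d'|\le x$. Such a vector changes the two bases by relative amounts at most 1. So, in units of the value of the term, the left side is $O(N^3)(\xi^2+\eta^2)$, while the quadratic form is at least $\frac38(\xi^2+\eta^2)$. Hence $F$ is convex, and the KKT mapping satisfies (1) with $\Lambda=O(N^3)$. It has $5m+1+2(2m+1)=9m+3$ variables.

We now check (2). The feasible set is a polytope, so $(MCP_c)$ is solvable, and its solutions minimize $F+\langle c,y\rangle$.

A point of $K_{\rm all}(1/4)$ is an output with $\tau=0$, obtained by choosing $0\le p\le\min\{y,e-y\}$ with $e^Tp=1/4$. A corner outside $\mathcal H$ is an output with $\tau=1$ and $\ell_h\ge1$ for all $h\in\mathcal H$. In both cases $F\le2^{m+2-N}\le t$.

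Let $\nu$ be the minimum of $\langle c,\cdot\rangle$ over $K_{\mathcal H}(1/4)$. By (13), every solution has $F+\langle c,y\rangle\le\nu+t$. In particular $\langle c,y\rangle\le\nu+\epsilon$ and $F\le\sqrt m+1$.

If $\ell_h<\tau/4-t$ for some $h\in\mathcal H$, the corresponding term would be at least $t^22^N\ge2^{m+2}$, which is impossible. So (14) gives $\|y-h\|_1\ge1/4-t$ for all $h\in\mathcal H$. The point $(1-2t)y+te$ then lies in $K_{\mathcal H}(1/4)$, and it is within $t\sqrt m=\epsilon$ of $y$. This proves (i).

For (ii) we use the counting theorem of Averkov, Kaibel and Weltge [3, Theorem 1]. Consider $M\ge2$ polytopes of positive dimension in the ball of radius $\rho$ about the origin of $R^m$, with pairwise Hausdorff distances at least $\Delta$. The theorem states that one of them has no semidefinite lift of order less than $B^{1/4}$, where
$$B=\frac{\log M}{8m\,(1+\log(2\rho/\Delta)+\log\log M)}.$$
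Apply it to the polytopes $K_{\mathcal H}(1/8)$, with $M=2^{2^m}$, $\rho=\sqrt m$ and $\Delta=1/(8\sqrt m)$. We obtain an $\mathcal H$ for which $K_{\mathcal H}(1/8)$ needs order $2^{\Omega(m)}$.

Let $W$ be a compact convex set within distance $1/(16\sqrt m)$ of $K_{\mathcal H}(1/4)$, with a lift of order $k$. Let $W'$ consist of the points of the cube within $\ell_1$-distance $1/16$ of $W$. Then $K_{\mathcal H}(1/4)\subset W'\subset K_{\mathcal H}(1/8)$, and (13) gives
$$K_{\mathcal H}(1/8)=\operatorname{conv}\big(W'\cup K_{\rm all}(1/8)\big).$$
The set $W'$ has a lift of order $k+O(m)$. The set $K_{\rm all}(1/8)$ has one of order $O(m)$, through the variables $p$ above. Both sets are compact, so the disjunctive construction gives their convex hull a lift of order $k+O(m)$. Hence $k=2^{\Omega(m)}$. □

The function $F$ may have $2^m$ terms. Theorem 10 thus measures what condition (1) can express, and it does not give a fast algorithm for these polytopes.

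## 6 Conclusion

We have examined how far extended formulations can carry the iteration bound of the homogeneous algorithm. The findings are: 1) a scaled Lipschitz constant polynomial in the dimension and $1/\epsilon$ suffices for every compact convex set in the unit ball; 2) for the semidefinite constraint of order $r$, the size and the constant cannot both be polynomial in $r$ and $\log(1/\epsilon)$; 3) some polytopes do admit such formulations although their close semidefinite approximations have exponential size. Within our model, reaching semidefinite programming requires either a cone other than the orthant, as in the homogeneous model of Yoshise [24], or mappings that violate (3) for all polynomial $L$.

We do not know whether the exponent $\sqrt r$ in Theorem 7 can be raised to $r$ for all regular monotone mappings. We have made no attempt to optimize the exponent 25.

## References

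[1] E. D. Andersen and Y. Ye, On a homogeneous algorithm for the monotone complementarity problem, *Math. Programming* 84 (1999) 375–399.

[2] G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, *SIAM J. Appl. Algebra Geom.* 3 (2019) 128–151.

[3] G. Averkov, V. Kaibel, and S. Weltge, Maximum semidefinite and linear extension complexity of families of polytopes, *Math. Programming* 167 (2018) 381–394; arXiv:1605.08538.

[4] E. Balas, Disjunctive programming, *Annals of Discrete Mathematics* 5 (1979) 3–51.

[5] P. Beame, T. Pitassi, N. Segerlind, and A. Wigderson, A strong direct product theorem for corruption and the multiparty communication complexity of disjointness, *Comput. Complexity* 15 (2006) 391–432.

[6] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.* 26 (2001) 193–205.

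[7] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, Approximation limits of linear programs (beyond hierarchies), *Math. Oper. Res.* 40 (2015) 756–772. Numbering as in arXiv:1204.0957.

[8] R. S. Burachik and B. F. Svaiter, $\varepsilon$-enlargements of maximal monotone operators in Banach spaces, *Set-Valued Anal.* 7 (1999) 117–132.

[9] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, *Math. Programming* 175 (2019) 109–118.

[10] H. Fawzi, On polyhedral approximations of the positive semidefinite cone, arXiv:1811.09649 (2018).

[11] H. Fawzi and P. A. Parrilo, Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity, arXiv:1311.2571 (2013).

[12] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, *J. ACM* 62 (2015), Article 17.

[13] F. Jarre, Interior-point methods for convex programming, *Appl. Math. Optim.* 26 (1992) 287–311.

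[14] V. Kaibel and S. Weltge, A short proof that the extension complexity of the correlation polytope grows exponentially, *Discrete Comput. Geom.* 53 (2015) 397–401.

[15] J. R. Lee, P. Raghavendra, and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, in: *Proc. 47th ACM Symposium on Theory of Computing* (2015) 567–576.

[16] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962) 341–346.

[17] R. D. C. Monteiro and I. Adler, An extension of Karmarkar type algorithm to a class of convex separable programming problems with global linear rate of convergence, *Math. Oper. Res.* 15 (1990) 408–422.

[18] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

[19] F. A. Potra and Y. Ye, Interior-point methods for nonlinear complementarity problems, *J. Optim. Theory Appl.* 88 (1996) 617–642.

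[20] A. A. Razborov, On the distributional complexity of disjointness, *Theoret. Comput. Sci.* 106 (1992) 385–390.

[21] J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, *SIAM J. Optim.* 30 (2020) 1033–1047.

[22] D. Song and P. A. Parrilo, On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones, arXiv:2105.02080 (2021).

[23] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.* 43 (1991) 441–466.

[24] A. Yoshise, Interior point trajectories and a homogeneous model for nonlinear complementarity problems over symmetric cones, *SIAM J. Optim.* 17 (2007) 1129–1153.

[25] J. Zhu, A path following algorithm for a class of convex programming problems, *Z. Oper. Res.* 36 (1992) 359–377.

[26] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, preprint, arXiv:2612.35578 (2026).
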